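# Identification of Learning in Sequential Treatment Regimes with Announced Price Lotteries

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows how instruments can recover what forward-looking individuals know about the gains from a sequence of treatments, and when they learn it. In each period the instrument is a randomized price, together with news about the lottery from which the next instrument will be drawn. I assume that expected utility is linear in prices, that prices span all reservation prices, and that instruments affect outcomes and private information only through treatment. The lotteries depend on the current treatment and outcome and must satisfy a polynomial completeness condition. Then, for any finite horizon and each treatment sequence, the data identify the joint distribution of potential outcomes, valuations, discount factors, and beliefs about intermediate outcomes and about future beliefs. No factor structure, Markov property or rational expectations assumption is needed. Dynamic marginal treatment effects and the effect of every announced policy with bounded prices follow. Completeness can be achieved by arbitrarily small changes in lottery odds, and it holds generically for scalar news with infinitely many values. Full identification fails when news takes finitely many values. Without news, every distribution generated by the model is consistent with perfect foresight.

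## 1 Introduction

Individuals who choose a treatment repeatedly usually find out along the way whether it works for them. They may also anticipate this, and try a treatment today because of what it will teach them. The effect of a policy that they know about in advance then depends on their information, which the researcher does not observe.

Picchetti (2023) extends the marginal treatment effect (MTE) of Heckman and Vytlacil (2005) to sequences of treatments. He argues that the dynamic MTE can reveal whether agents learn about their gains, and he lists the dynamic policy relevant treatment effect (PRTE) as an open direction. Both goals face the same obstacle. A forward-looking agent's resistance to treatment includes an option value, which changes when a policy is announced (Lucas, 1976). Section 3.1 gives two populations with the same potential outcomes, resistances and data. Only one of them learns, and the same subsidy has effects of opposite signs in the two.

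In this paper, I reach both goals by using the *odds of future instruments* as an instrument today. The instrument is a price that enters utility linearly and spans the range of reservation prices. It comes with news about next period's lottery, whose odds can depend on the current treatment and outcome. Each agent has a latent type in each period. The type contains her valuation, her discount factors, and her beliefs about the coming outcome and her own next type. Types are infinite-dimensional, can be arbitrarily dependent over time, and can contain wrong beliefs. Under exclusion and completeness conditions, Theorem 1 identifies the joint distribution of types and potential outcomes along every treatment sequence. It also shows that the data contain no other information. Only one binary choice per person and period is used.

I then study how much news is required. A scalar with infinitely many values is generically enough (Theorem 2), while finitely many values never give full identification (Theorem 3). Theorem 4 covers two weaker designs. With rational expectations and a common discount factor, linear completeness identifies the variance of expected gains. With strictly exogenous prices, a corresponding completeness condition identifies the effects of announced exogenous price policies.

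Existing instrumental variable results for treatment sequences include Han (2021), who uses rank similarity and a second exclusion restriction, and Sojitra and Syrgkanis (2024), who use one-sided noncompliance. Lee and Salanié (2018) treat general systems of threshold-crossing rules. These papers identify treatment effects but do not recover agents' information.

In the structural literature, Cunha, Heckman and Navarro (2005) and Heckman and Navarro (2007) recover information sets through factor models. Bunting, Diegert and Maurel (2024) identify learning models with linear factor outcomes, assuming either normal uncertainty or no privately known heterogeneity. Hu and Shum (2012) allow a scalar Markov unobservable, and An, Hu and Xiao (2021) identify subjective beliefs about observed states. Variables that shift future but not current payoffs are known to be informative about discount factors (Magnac and Thesmar, 2002; Abbring and Daljord, 2020). I ask more of the instruments than these papers do, and in exchange I leave the dimension and dynamics of the unobservables unrestricted.

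The closest results come from decision theory. Lu (2016) identifies a distribution of posteriors from static random choice. Frick, Iijima and Strzalecki (2019) and Duraj (2018) recover evolving private information with finitely many subjective states, and Duraj also tests whether beliefs are correct. They do not need linear utility, but they observe choices from all finite menus of lotteries or acts. Chambers and Lambert (2021) elicit beliefs about future beliefs from reports. Chassang, Padró i Miquel and Snowberg (2012) propose trials that elicit values and beliefs through incentives. Here there are no reports, and a single family of nearly identical lotteries identifies a general distribution of types jointly with causal effects.

Several tools are borrowed. The recursive type space is in the spirit of Hoover and Keisler (1984) and Mertens and Zamir (1985). The price is a special regressor (Lewbel, 2000), combined with a weighted form of the g-formula (Robins, 1986). Option values determine distributions as in Breeden and Litzenberger (1978). The role of polynomials, including the construction behind Theorem 3(b), comes from the sharp Cramér–Wold theorem (Cuesta-Albertos, Fraiman and Ransford, 2007). Related arguments appear in random coefficient models (Masten, 2018).

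**Organization of the paper:** Section 2 sets up the model. Section 3 starts with two periods and then states the general results. Section 4 discusses examples and Section 5 concludes. Proofs are in the Appendix.

## 2 Framework

There are $T\ge2$ periods. For a variable $D_t$, write $\mathbf D^t=(D_1,\dots,D_t)$ and $\mathbf D=\mathbf D^T$. A treatment history $\mathbf d^{t-1}$ is often abbreviated to $a$. Everything is conditional on baseline covariates. Spaces $C(\cdot)$ of continuous functions carry the supremum norm.

In period $t$ the agent sees an instrument $Z_t=(P_t,N_t)$, chooses $D_t\in\{0,1\}$, and obtains an outcome $Y_t$ in a compact Euclidean set $\mathcal Y_t$. Means and variances refer to a scalar component of the outcome. The *price* $P_t$ is rescaled to $[0,1]$, so zero may stand for a large subsidy. The *news* $N_t$ lies in a compact metric space $\mathcal N_t$, and $\mathcal N_T$ is a single point. On $\mathcal Z_t=[0,1]\times\mathcal N_t$, let $\lambda_t$ be the product of Lebesgue measure and a fixed probability measure with full support.

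For $t<T$, let $\mathcal E_t=\{0,1\}\times\mathcal Y_t\times\mathcal Z_{t+1}$. A *lottery* is a strictly positive $\ell\in C(\mathcal E_t)$ such that

$$\int\ell(d,y,z)\,\lambda_{t+1}(dz)=1\quad\text{for all }(d,y).$$

It gives the density of the next instrument after treatment $d$ and outcome $y$. Let $\mathcal K_t$ be the set of lotteries. A *design* consists of a positive continuous density $k_0$ for $Z_1$ and continuous maps $n\mapsto k_{t,n}$ from $\mathcal N_t$ to $\mathcal K_t$. Agents and the researcher know the design, so news $n$ announces the lottery $k_{t,n}$.

Types are defined backwards. Fix $\delta\in(0,1/2)$. In the last period a type is a reservation price: $\Theta_T=[\delta,1-\delta]$, $R_T(\theta,n)=\theta$, and its value is $W_T(\theta,z)=(\theta-p)^+$ for $z=(p,n)$.

For $t<T$, a type is a triple $\theta=(g,\nu_0,\nu_1)$. The number $g$ is the value of taking treatment now and never again, relative to never taking it again. Each $\nu_d$ is a nonnegative measure of mass at most one on $\mathcal Y_t\times\Theta_{t+1}$. Its mass is the discount factor. After normalization, it is the agent's belief about her outcome and next type if she chooses $d$. Define the continuation value, reservation price and value by

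$$
\begin{aligned}
C_{t,d}(\theta,\ell)&=\iint W_{t+1}(\theta',z)\,\ell(d,y,z)\,\lambda_{t+1}(dz)\,\nu_d(dy,d\theta'),\\
R_t(\theta,\ell)&=g+C_{t,1}(\theta,\ell)-C_{t,0}(\theta,\ell),\\
W_t(\theta,(p,n))&=C_{t,0}(\theta,n)+\big(R_t(\theta,n)-p\big)^+,
\end{aligned}\tag{1}
$$

where the argument $n$ stands for $k_{t,n}$. Let $\Theta_t$ be the set of triples with $\delta\le R_t(\theta,n)\le1-\delta$ for all $n\in\mathcal N_t$.

Each individual has potential types $\theta_t(\mathbf d^{t-1})$ and potential outcomes $Y_t(\mathbf d^t)$. Let $L$ collect all of them.

**Assumption NA:** In period $t$ the realized type is $\theta_t(\mathbf D^{t-1})$ and the realized outcome is $Y_t(\mathbf D^t)$.

**Assumption S:** Every $\theta_t(\mathbf d^{t-1})$ takes values in $\Theta_t$.

**Assumption FL:** $D_t=\mathbf 1\{R_t(\theta_t(\mathbf D^{t-1}),N_t)\ge P_t\}$.

**Assumption SX:** Given $L$, $Z_1$ has $\lambda_1$-density $k_0$. Given $(L,\mathbf Z^t)$, $Z_{t+1}$ has $\lambda_{t+1}$-density $k_{t,N_t}(D_t,Y_t,\cdot)$.

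Assumption **NA** says that future treatments do not affect current outcomes or types, and that instruments affect them only through treatment. Assumption **S** says that actual and anticipated reservation prices lie inside the range of prices. It is a full-support condition of the kind used to obtain average effects from MTEs. Assumption **FL** describes forward-looking choice when the marginal utility of money does not vary across states. Assumption **SX** randomizes the instruments sequentially, while treatments remain endogenous.

A *structure* is any distribution of $L$ satisfying **S**, with data $(\mathbf Y,\mathbf D,\mathbf Z)$ generated by **NA**, **FL** and **SX**. A parameter is *identified* if structures that generate the same distribution of the data give it the same value.

When $\nu_0=\nu_1=0$, agents are myopic and take treatment if $g\ge P_t$. This is a threshold-crossing rule in which $g$ can depend on past treatments, past outcomes and serially correlated unobservables. Unlike Picchetti (2023), I do not let past instruments enter the rule directly.

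The main result does not require correct beliefs. For reference, rational expectations with a common discount factor mean the following.

**Assumption RE:** There are $\beta\in(0,1]$ and $\sigma$-fields $\mathcal F(a)$, increasing along each treatment sequence, such that $\theta_t(a)$ and the earlier outcomes along $a$ are $\mathcal F(a)$-measurable. For $t<T$, the component $\nu_d$ of $\theta_t(a)$ is $\beta$ times the conditional distribution of $(Y_t(a,d),\theta_{t+1}(a,d))$ given $\mathcal F(a)$.

The type space accommodates arbitrary Bayesian learning.

**Lemma 1.** *Let an agent have information $\mathcal F(a)$, increasing along each sequence and containing her past outcomes. Let her maximize the expected $\beta$-discounted sum of $u(a,d)-dP_t$, where the $u(a,d)$ are bounded random variables. Suppose that **SX** holds with her payoffs and information included in $L$, and that her reservation prices lie in $[\delta,1-\delta]$. Then her optimal choices, with ties resolved in favor of treatment, are generated by a structure satisfying **RE**.*

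The fundamental parameter is the distribution of the latent history along a sequence. Write

$$S_t(\mathbf d^{t-1})=\big(\theta_1,\,Y_1(d_1),\,\theta_2(d_1),\dots,Y_{t-1}(\mathbf d^{t-1}),\,\theta_t(\mathbf d^{t-1})\big).$$

The *path law* $\mu_{\mathbf d}$ is the distribution of $(S_T(\mathbf d^{T-1}),Y_T(\mathbf d))$. For sequences $\mathbf d,\mathbf d'$ that agree before period $t$, the marginal treatment response and the dynamic MTE are

$$m_{\mathbf d,t}(s)=\mathbb E[Y_T(\mathbf d)\mid S_t(\mathbf d^{t-1})=s],\qquad MTE_t(\mathbf d,\mathbf d';s)=m_{\mathbf d,t}(s)-m_{\mathbf d',t}(s).$$

An *announced policy* replaces the design with any measurable rule that draws bounded prices, and possibly messages, given the observed history. The distribution of $L$ stays fixed, and agents solve (1) under the new rule. Reservation prices change with the policy, whereas the types and the MTE above do not.

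Finally, for $t\le\tau<T$, the agent's *forecast* of $Y_\tau(\mathbf d^\tau)$ is obtained by integrating $y_\tau$ successively against the normalized beliefs for $d_\tau,\dots,d_t$, with $0/0=0$. It is a known function of her period-$t$ type. Her *perceived gain* is the difference between the forecasts for two sequences that agree before $t$. Beliefs about $Y_T$ are not part of the type. They can be included by adding one more priced decision at the end.

## 3 Identification

### 3.1 Two-period toy model

I first show what goes wrong without news. Let prices be independent and uniform, let $\delta\le1/4$, and let $U=\pm1$ with equal probability. The second-period reservation price is $1/2+U/4$ after treatment and $1/2$ otherwise. There is no first-period outcome, and

$$Y_2(d_1,d_2)=d_1U-d_2/8.$$

Agents have rational expectations and $\beta=1$. In population A they learn $U$ after the first choice. In population B they know it from the start. In each population, choose $g$ so that the first-period reservation price is $1/2$. The two populations then have identical data and identical treatment effects conditional on reservation prices.

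Now announce that $P_2=0$. The option value of a second-period reservation price $r$ rises from $\mathbb E(r-P_2)^+=r^2/2$ to $r$. The first-period reservation price becomes

$$R_1^*=\frac{15}{32}+\frac{\hat U}{8},$$

where the expectation $\hat U$ of $U$ is $0$ in A and $U$ in B. Second-period take-up rises from $1/2$ to $1$. Hence the PRTE is

$$\frac{\mathbb E[\hat UU]}{8}-\frac1{16}=\begin{cases}-1/16&\text{in A},\\+1/16&\text{in B}.\end{cases}$$

Next, take any two-period structure, and let the news be a small number $q\ge0$ that announces the lottery $1+qe$. Here $e(d,y,\cdot)$ integrates to zero. By (1), the first-period reservation price is $A+qB$, where $B$ is the individual's valuation of the change in odds. If $P_1$ is uniform and independent of the news, then $m\,\mathbb E[D_1P_1^{m-1}\mid N_1=q]=\mathbb E(A+qB)^m$. Therefore

$$\mathbb E[B^m]=\frac1{(m-1)!}\,\frac{\partial^m}{\partial q^m}\,\mathbb E[D_1P_1^{m-1}\mid N_1=q],\qquad m\ge1.$$

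Since $B$ is bounded, variation of $q$ in any interval identifies its distribution.

For example, take $e(d,y,p)=y\,b(p)$, with $b$ supported in $[0,\delta]$, $\int b=0$ and $\int p\,b(p)\,dp=-1$. Everyone takes treatment at these prices, so the change in odds acts as a bonus proportional to $Y_1$. Then $B=\int y\,d\nu_1-\int y\,d\nu_0$, the discounted perceived gain.

With more periods, agents also hold beliefs about their future beliefs. No lottery can depend on those, because they are never observed. They affect today's choice only through future option values. The main result shows that this indirect channel is enough.

### 3.2 Main Identification Result

A *polynomial of degree at most $m$* in the lottery is a function

$$Q(\ell)=c+\sum_{j=1}^m\int\ell(\omega_1)\cdots\ell(\omega_j)\,\sigma_j(d\omega_1,\dots,d\omega_j),$$

where $\sigma_j$ is a finite signed measure on $\mathcal E_t^j$. The relevance condition concerns variation in the news.

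**Assumption NV:** For each $t<T$, every polynomial that vanishes on $\{k_{t,n}:n\in\mathcal N_t\}$ vanishes on $\mathcal K_t$.

Write **NV1** for the same requirement restricted to degree one. It is a completeness condition of the kind used by Newey and Powell (2003). Assumption **NV** is the analogue of completeness of the order statistic (Bell, Blackwell and Breiman, 1960). Both concern the design alone, so an experimenter can guarantee them.

**Theorem 1.** *Suppose Assumptions **NA**, **S**, **FL**, **SX** and **NV** hold. Then the path law $\mu_{\mathbf d}$ is identified for every $\mathbf d\in\{0,1\}^T$. Moreover, two structures generate the same distribution of the data if and only if they have the same path laws.*

The proof starts from a weighting formula. Let

$$w=k_0(Z_1)\prod_{t<T}k_{t,N_t}(D_t,Y_t,Z_{t+1}),$$

and let $o(\mathbf d)$ be the number of untreated periods. Take bounded measurable $\phi$ and $b_t$, and continuously differentiable $f_t$ with $f_t(0)=f_t(1)=0$. Then

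$$
\begin{aligned}
&(-1)^{o(\mathbf d)}\,\mathbb E\Big[\frac{\mathbf 1\{\mathbf D=\mathbf d\}\,\phi(\mathbf Y)}{w}\prod_{t}f_t'(P_t)\,b_t(N_t)\Big]\\
&\qquad=\int\prod_tb_t(n_t)\;\mathbb E\Big[\phi(\mathbf Y(\mathbf d))\prod_tf_t\big(R_t(\theta_t(\mathbf d^{t-1}),n_t)\big)\Big]\,d\mathbf n,
\end{aligned}\tag{2}
$$

where $d\mathbf n$ is the product of the reference measures on news. The data thus give the joint distribution of potential outcomes and reservation prices at each sequence of news.

The rest is a backward induction that uses one property twice. Suppose that a measure on next period's types is determined by the distributions of reservation prices it induces. An individual's belief is such a measure, so her valuations of today's lotteries determine her type. Polynomial completeness then shows that a measure on today's types has the same property, although each individual is observed under only one lottery.

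**Corollary 1.** *Under the assumptions of Theorem 1, the following are identified.*

*(a) Every $m_{\mathbf d,t}$ and $MTE_t$, almost everywhere.*

*(b) The distribution of treatments and outcomes under every announced policy. In particular, the mean final outcome under the policy is*

$$\sum_{\mathbf d}\mathbb E\big[m_{\mathbf d,T}(S_T(\mathbf d^{T-1}))\;\pi^*_{\mathbf d}(S_T(\mathbf d^{T-1}))\big],$$

*where $\pi^*_{\mathbf d}(s)$ is the known probability that an agent with latent history $s$ chooses $\mathbf d$ under the policy.*

*(c) Along each sequence, the joint distribution of potential outcomes, discount factors, and forecasts and perceived gains for the outcomes of periods $\tau<T$.*

*(d) Whether Assumption **RE** holds.*

Part (b) writes the dynamic PRTE in terms of marginal treatment responses and allows agents to anticipate the policy. Part (c) gives the share of individuals who expect to benefit, the way they revise their forecasts, and the accuracy of those forecasts.

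### 3.3 How much news is needed

Although lotteries are infinite-dimensional, the news can be a scalar. Call $e\in C(\mathcal E_t)$ *centered* if it integrates to zero in $z$ for every $(d,y)$. Choose centered functions $e_1,e_2,\dots$, bounded by one, whose span is dense among the centered functions. Let $\mathfrak p_j$ be the $j$th prime.

**Theorem 2.** *Fix $t<T$.*

*(a) For every $\varepsilon\in(0,1]$, the design*

$$k_{t,n}=1+\varepsilon\sum_{j\ge1}\mathfrak p_j^{-2-n}\,e_j,\qquad n\in\mathcal N_t=[0,1],$$

*satisfies **NV** in period $t$.*

*(b) Let $\mathcal N_t$ be any infinite closed subset of $[0,1]$. Give the smooth maps from $[0,1]$ to $\mathcal K_t$ the topology of uniform convergence of all derivatives. The maps whose restriction to $\mathcal N_t$ satisfies **NV** in period $t$ contain a dense $G_\delta$ set.*

Every lottery in (a) is within $\varepsilon$ of the baseline. Any design that contains these lotteries also satisfies **NV**. One example draws the coefficient on each $e_j$ independently and uniformly from $[0,\varepsilon\mathfrak p_j^{-2}]$. Part (b) is in the spirit of the genericity results for ordinary completeness in Andrews (2017).

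**Theorem 3.** *Maintain **NA**, **S**, **FL** and **SX**.*

*(a) Suppose no $k_{t,n}$ depends on $n$. Take any structure and any $\beta\in(0,1]$. Take any increasing $\sigma$-fields $\mathcal F(a)$ that contain the reservation price at $a$ and the earlier outcomes along $a$. Then an observationally equivalent structure satisfies **RE** with this information and this $\beta$. In particular, the data are consistent with perfect foresight about potential outcomes and reservation prices.*

*(b) Fix $t<T$ and $y_0\in\mathcal Y_t$. Let $f_1,\dots,f_J$ be linearly independent $C^2$ functions with compact support in $(\delta,1-\delta)$, and put*

$$x_j(n)=\int f_j(p)\,k_{t,n}(1,y_0,z)\,\lambda_{t+1}(dz).$$

*Suppose a nonzero polynomial $\Gamma$ on $\mathbb R^J$ satisfies $\Gamma(x(n))=0$ for all $n\in\mathcal N_t$. Then two observationally equivalent structures have mutually singular distributions of period-$t$ types. If $T=2$, both can be chosen to satisfy **RE** with the same $\beta$.*

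If $\mathcal N_t$ is finite, part (b) applies with $J=1$ and $\Gamma(x)=\prod_n(x-x_1(n))$. Infinitely many news values in each period before the last are therefore necessary for identification of the path laws, and generically sufficient.

Part (b) also shows that **NV1** cannot replace **NV** in Theorem 1. Let $T=2$, let $\mathcal Y_1$ be finite, and let $k_{1,n}(d,y,p)\propto\exp(n_{d,y}\,p)$ with $n$ ranging over a cube. Uniqueness of Laplace transforms gives **NV1**. However, three equally spaced disjoint translates of one bump function give $x_1x_3=x_2^2$. Familiar parametric families can thus fail to identify the path laws.

### 3.4 Identification under weaker designs

Designs that fail **NV** can still answer specific questions. Let **NV$^\circ$** state that the lotteries $k_{t,n}$ do not depend on $(d,y)$, and that every polynomial vanishing on them vanishes on all lotteries that do not depend on $(d,y)$. In this case $\mathbf Z$ is independent of $L$, which is the form of exogeneity assumed by Picchetti (2023). Theorem 2 holds for **NV$^\circ$** with the same proof, using functions of $z$ alone.

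**Theorem 4.** *Suppose Assumptions **NA**, **S**, **FL** and **SX** hold.*

*(a) Under **NV1** and **RE**, $\beta$ is identified. For $t\le\tau<T$ and sequences $\mathbf d,\mathbf d'$ that agree before $t$, so are the variances of*

$$\mathbb E[Y_\tau(\mathbf d^\tau)\mid\mathcal F(\mathbf d^{t-1})]\quad\text{and}\quad\mathbb E[Y_\tau(\mathbf d^\tau)-Y_\tau(\mathbf d'^{\,\tau})\mid\mathcal F(\mathbf d^{t-1})].$$

*(b) Under **NV$^\circ$**, the distribution of treatments and outcomes is identified under every announced policy whose draws do not depend on treatments or outcomes.*

Part (a) splits the variance of an intermediate potential outcome into what is known initially and what is learned in each period. This is the decomposition sought by Cunha, Heckman and Navarro (2005), obtained here without a factor model. Part (b) covers permanent subsidies and pre-announced price paths, and does not require rational expectations.

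## 4 Motivating Examples

Pricing experiments for experience goods are the most direct setting. Dupas (2014) randomizes the initial price of bed nets and studies later purchases to ask whether subsidies lead households to learn. Theorem 3(a) shows that, within the present model, price variation without news cannot distinguish learning from a foreseen effect of early use on later demand. Randomizing prices in every round and varying the announced odds as in Theorem 2 would separate the two.

News also arises without an experimenter. Aron-Dine et al. (2015) compare employees who join a health plan in different months. They face the same current price of care but different distributions of future prices. This is the kind of variation that $N_t$ represents, although finitely many enrollment months cannot give full identification.

In sequential multiple assignment trials (Murphy, 2005), later assignment probabilities already depend on earlier treatments and responses. To use Theorem 1, such a trial would randomize participation payments over a wide range, vary the odds across participants, and disclose those odds. Trials with only a binary offer fall outside the theorem.

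## 5 Conclusion

With linear utility in prices, full price support and polynomially complete news, sequential instruments identify agents' beliefs and their evolution jointly with potential outcomes along each treatment sequence. This yields dynamic MTEs and the effects of announced price policies for forward-looking agents.

Three questions remain open. Assumption **NV** is sufficient, but I have shown it to be necessary only for the finite-dimensional polynomial relations of Theorem 3(b). I have not characterized the identified set when prices have limited support. Finally, I give no estimation rates. Small changes in odds are enough for identification, but they are likely to yield imprecise estimates of high-order features of beliefs.

## Appendix

### Preliminaries

Give measures the weak topology. By backward induction, $\Theta_t$ is compact and metrizable, the functions in (1) are jointly continuous, and $0\le W_t\le T-t+1$. Indeed, suppose this holds at $t+1$. The measures of mass at most one on $\mathcal Y_t\times\Theta_{t+1}$ form a compact metrizable space. The inner integral in (1) is continuous in $(y,\theta')$ and uniformly Lipschitz in $\ell$. Hence $C_{t,d}$ is continuous, with values in $[0,T-t]$. The constraints defining $\Theta_t$ are therefore closed and bound $g$, and the bound on $W_t$ follows.

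By (1), $R_t(\theta,\ell)=g+\int\ell\,d\Lambda_\theta$, where $\Lambda_\theta$ is a signed measure on $\mathcal E_t$. It has total variation at most $2T$ and is weakly continuous in $\theta$. For any finite signed measure $\rho$ on $\Theta_t$, the function

$$Q_{\rho,m}(\ell)=\int R_t(\theta,\ell)^m\,\rho(d\theta)\tag{A1}$$

is thus a polynomial of degree at most $m$, with $\sigma_j=\binom mj\int g^{m-j}\Lambda_\theta^{\otimes j}\,\rho(d\theta)$.

Define two closed subspaces of $C(\Theta_t)$:

$$
\begin{aligned}
\mathcal L_t&=\overline{\operatorname{span}}\,\{1,\ R_t(\cdot,n):n\in\mathcal N_t\},\\
\mathcal A_t&=\overline{\operatorname{span}}\,\{f(R_t(\cdot,n)):f\in C[\delta,1-\delta],\ n\in\mathcal N_t\}.
\end{aligned}
$$

Clearly $\mathcal L_t\subset\mathcal A_t$. A $C^2$ function with compact support in $(0,1)$ satisfies $f(r)=\int_0^1(r-p)^+f''(p)\,dp$, and the restrictions of such functions are dense in $C[\delta,1-\delta]$. Also $(R_t(\cdot,n)-p)^+=W_t(\cdot,(p,n))-W_t(\cdot,(1,n))$. Hence

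$$\mathcal A_t=\overline{\operatorname{span}}\,\{W_t(\cdot,(p,n))-W_t(\cdot,(1,n)):(p,n)\in\mathcal Z_t\}.\tag{A2}$$

I repeatedly use a consequence of the Hahn–Banach and Riesz theorems: a continuous function lies in a closed subspace if every finite signed measure that annihilates the subspace annihilates the function.

### Proof of Lemma 1

Replacing $u(a,d)$ by its conditional expectation, we may take it to be $\mathcal F(a)$-measurable. In period $T$, put $A(a)=u(a,0)$ and $\theta_T(a)=u(a,1)-u(a,0)$. For $t<T$, put

$$A(a)=u(a,0)+\beta\,\mathbb E[A(a,0)\mid\mathcal F(a)],\qquad g=u(a,1)+\beta\,\mathbb E[A(a,1)\mid\mathcal F(a)]-A(a).$$

Define $\nu_0,\nu_1$ as in **RE**, and set $\theta_t(a)=(g,\nu_0,\nu_1)$.

I claim that $\theta_t(a)\in\Theta_t$ and that the agent's Bellman value is $A(a)+W_t(\theta_t(a),Z_t)$. This is immediate at $T$. Suppose it holds at $t+1$. By **SX**, the instrument history adds no information about latent variables to $\mathcal F(a)$. Choosing $0$ is therefore worth $A(a)+C_{t,0}$, and choosing $1$ is worth $A(a)+g-P_t+C_{t,1}$. The reservation price is thus $R_t(\theta_t(a),N_t)$, and the value is as claimed. The assumed bound, continuity in $n$ and separability of $\mathcal N_t$ give $\theta_t(a)\in\Theta_t$ almost surely. ∎

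### Proof of Theorem 1

**Lemma 2.** *Under **NA**, **S**, **FL** and **SX**, the expectation*

$$\mathbb E\Big[\phi(\mathbf Y(\mathbf d))\prod_th_t(\theta_t(\mathbf d^{t-1}))\Big]$$

*is identified for all bounded measurable $\phi$ and all $h_t\in\mathcal A_t$.*

*Proof.* Treatments and outcomes up to $t$ are functions of $(L,\mathbf Z^t)$. By **SX**, $w$ is therefore the density of $\mathbf Z$ given $L$ with respect to $\lambda=\bigotimes_t\lambda_t$. It is bounded and bounded away from zero.

Write $r_t=R_t(\theta_t(\mathbf d^{t-1}),n_t)$. Let $\chi_t=\mathbf 1\{p_t\le r_t\}$ if $d_t=1$, and $\chi_t=\mathbf 1\{p_t>r_t\}$ if $d_t=0$. By induction on $t$, the instruments $\mathbf z$ lead to $\mathbf D=\mathbf d$ exactly when $\prod_t\chi_t=1$. Hence, for bounded measurable $G$,

$$\mathbb E\Big[\frac{\mathbf 1\{\mathbf D=\mathbf d\}\,G(\mathbf Y,\mathbf Z)}{w}\Big]=\mathbb E\int G(\mathbf Y(\mathbf d),\mathbf z)\prod_t\chi_t\;\lambda(d\mathbf z).\tag{A3}$$

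If $f_t(0)=f_t(1)=0$, then $\int_0^1f_t'(p_t)\chi_t\,dp_t=(2d_t-1)f_t(r_t)$. This proves (2).

The inner expectation on the right of (2) is continuous in $\mathbf n$. Since the $b_t$ are arbitrary and the reference measure has full support, it is identified at every $\mathbf n$. The admissible $f_t$ are dense in $C[\delta,1-\delta]$. Multilinearity and uniform limits extend the conclusion to all $h_t\in\mathcal A_t$. ∎

For $t<T$, $\alpha\in C(\mathcal Y_t)$ and $h\in C(\Theta_{t+1})$, define a continuous function on $\Theta_t$ by

$$\Phi_d[\alpha,h](\theta)=\int\alpha(y)\,h(\theta')\,\nu_d(dy,d\theta').$$

**Lemma 3.** *Under **NV1**, $\Phi_d[\alpha,h]\in\mathcal L_t$ whenever $h\in\mathcal A_{t+1}$.*

*Proof.* Let $\rho$ annihilate $\mathcal L_t$. The polynomial $Q_{\rho,1}$ vanishes on the design, so it vanishes on $\mathcal K_t$. Fix $d$ and $\alpha$. Define a signed measure $\sigma$ on $\Theta_{t+1}$ and a continuous function $H$ by

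$$\int h\,d\sigma=\int\Phi_d[\alpha,h]\,d\rho\quad\text{for }h\in C(\Theta_{t+1}),\qquad H(z)=\int W_{t+1}(\theta',z)\,\sigma(d\theta').$$

Let $b=H-\int H\,d\lambda_{t+1}$. For small $\varepsilon>0$, the function $\ell(d',y,z)=1+\varepsilon\mathbf 1\{d'=d\}\alpha(y)b(z)$ is a lottery. By Fubini's theorem,

$$0=Q_{\rho,1}(\ell)-Q_{\rho,1}(1)=\varepsilon(2d-1)\int bH\,d\lambda_{t+1}=\varepsilon(2d-1)\int b^2\,d\lambda_{t+1}.$$

Since $\lambda_{t+1}$ has full support, $H$ is constant. By (A2), $\sigma$ annihilates $\mathcal A_{t+1}$. Thus $\rho$ annihilates $\Phi_d[\alpha,h]$ for every $h\in\mathcal A_{t+1}$. ∎

**Lemma 4.** *Under **NV** or **NV$^\circ$**, $\mathcal A_t$ is a closed algebra containing the constants.*

*Proof.* At $T$ we have $\mathcal A_T=C(\Theta_T)$. Let $t<T$ and let $\rho$ annihilate $\mathcal A_t$. For every $m$, the polynomial (A1) vanishes on the design. Under either assumption, it then vanishes on every convex combination $\sum_{i=1}^mq_ik_{t,n_i}$. Since $R_t$ is affine in the lottery,

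$$\int\Big(\sum_{i=1}^mq_iR_t(\theta,n_i)\Big)^m\rho(d\theta)=0$$

for all $q$ in the simplex. By homogeneity this holds for all $q\ge0$. The coefficient of $q_1\cdots q_m$ is therefore zero, so $\rho$ annihilates $\prod_iR_t(\cdot,n_i)$. The $n_i$ need not be distinct.

It follows that $\mathcal A_t$ contains the closed algebra generated by the constants and the functions $R_t(\cdot,n)$. The Weierstrass theorem gives the reverse inclusion. ∎

I now show by backward induction that $\mathcal A_t=C(\Theta_t)$ under **NV**. This holds at $T$. Suppose it holds at $t+1$. By Lemma 3, $\mathcal A_t$ contains $\Phi_d[\alpha,h]$ for all continuous $\alpha$ and $h$. The values of these functions at $\theta$ determine $\nu_0$ and $\nu_1$. The value of any $R_t(\theta,n)$ then determines $g$. Thus $\mathcal A_t$ separates points. Lemma 4 and the Stone–Weierstrass theorem give $\mathcal A_t=C(\Theta_t)$.

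Lemma 2 now identifies the $\mu_{\mathbf d}$-integral of every product of continuous functions of the coordinates. These integrals determine a probability measure on a product of compact metric spaces, so $\mu_{\mathbf d}$ is identified.

Conversely, the right side of (A3) depends on the structure only through $\mu_{\mathbf d}$. On $\{\mathbf D=\mathbf d\}$, the weight $w$ is a known bounded function of $(\mathbf Y,\mathbf Z)$, which can be absorbed into $G$. The path laws therefore determine the distribution of the data. ∎

### Proof of Corollary 1

Parts (a) and (c) concern conditional expectations under $\mu_{\mathbf d}$ and distributions of known functions of its coordinates.

For (b), apply the recursion (1) with the policy's draws. It makes each reservation price a known measurable function of the current type and the observed history. Given $L$, the probability of choosing $\mathbf d$ involves only the types along $\mathbf d$ and the outcomes along $\mathbf d$ before $T$. It is therefore a known function $\pi^*_{\mathbf d}$ of $S_T(\mathbf d^{T-1})$. Under the policy,

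$$\Pr(\mathbf D=\mathbf d,\ \mathbf Y\in B)=\mathbb E\big[\pi^*_{\mathbf d}(S_T(\mathbf d^{T-1}))\,\mathbf 1\{\mathbf Y(\mathbf d)\in B\}\big].$$

This is a functional of $\mu_{\mathbf d}$. The formula for the mean follows by iterated expectations.

For (d), the beliefs at $a$ are functions of $S_t(a)$, which is $\mathcal F(a)$-measurable under **RE**. By iterated expectations, **RE** holds for some $\sigma$-fields if and only if it holds for $\mathcal F(a)=\sigma(S_t(a))$. The latter is a property of the path laws. ∎

### Proof of Theorem 2

(a) Since $\sum_j\mathfrak p_j^{-2}<1$, the formula defines a continuous family of lotteries. Let a polynomial $Q$ vanish on it. Because $|e_j|\le1$, for every summable sequence $q$ there is an absolutely convergent expansion

$$Q\Big(1+\sum_jq_je_j\Big)=\sum_\gamma c_\gamma q^\gamma$$

over finitely supported multi-indices $\gamma$. On the design it equals

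$$\sum_\gamma c_\gamma\,\varepsilon^{|\gamma|}M_\gamma^{-2-n},\qquad M_\gamma=\prod_j\mathfrak p_j^{\gamma_j}.$$

The integers $M_\gamma$ are distinct by unique factorization. This is Bohr's correspondence between power series and Dirichlet series.

The Dirichlet series converges absolutely for $\operatorname{Re}n\ge0$ and vanishes on $[0,1]$. By analyticity it vanishes for all $n\ge0$. Letting $n\to\infty$ shows that it cannot have a first nonzero coefficient. Hence every $c_\gamma$ is zero, and $Q$ vanishes on $1+\operatorname{span}\{e_j\}$. By continuity, $Q$ vanishes on $\mathcal K_t$.

(b) The space $\mathcal G$ of smooth maps is an open subset of a closed affine subspace of a Fréchet space, so it is a Baire space. Let

$$\iota_m(\ell)=(1,\ell,\ell^{\otimes2},\dots,\ell^{\otimes m})\in\mathbb R\times C(\mathcal E_t)\times\dots\times C(\mathcal E_t^m).$$

Polynomials of degree at most $m$ are continuous linear functionals of $\iota_m(\ell)$. Choose a dense sequence $(\ell_i)$ in $\mathcal K_t$. For positive integers $i,m,r$, let $O_{i,m,r}$ consist of the $k\in\mathcal G$ for which $\iota_m(\ell_i)$ is at distance less than $1/r$ from $\operatorname{span}\{\iota_m(k_n):n\in\mathcal N_t\}$. These sets are open, and every map in their intersection satisfies **NV**. It remains to show that each is dense.

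Given $k\in\mathcal G$, first replace it by a Bernstein polynomial of high degree. Bernstein polynomials converge to $k$ with all derivatives, and their values are convex combinations of finitely many lotteries. We may thus assume that $k$ takes values in the affine hull $\mathcal H$ of finitely many lotteries, one of which is $\ell_i$.

The span of $\iota_m(\mathcal H)$ has a finite basis $\iota_m(x_1),\dots,\iota_m(x_J)$ with $x_j\in\mathcal H$. Choose distinct $n_1,\dots,n_J\in\mathcal N_t$. Let $\psi_j$ be a real polynomial equal to one at $n_j$ and zero at the other chosen points. Put

$$k^\kappa_n=k_n+\kappa\sum_j\psi_j(n)\,(x_j-k_{n_j}).$$

Then $k^\kappa_{n_j}=(1-\kappa)k_{n_j}+\kappa x_j$. In the chosen basis, the determinant of the vectors $\iota_m(k^\kappa_{n_j})$ is a polynomial in $\kappa$ that equals one at $\kappa=1$. It is therefore nonzero for all sufficiently small $\kappa>0$, and these vectors then span a space containing $\iota_m(\ell_i)$. For small $\kappa$ the map $k^\kappa$ remains strictly positive, so $k^\kappa\in O_{i,m,r}$. Finally, $k^\kappa\to k$ as $\kappa\to0$. ∎

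### Proof of Theorem 3

(a) Let $r(a)$ be the original reservation price at $a$. It does not depend on news. Keep all potential outcomes and construct new types backwards. At $T$, use $r(a)$. At $t<T$, let $\tilde\nu_d$ be $\beta$ times the conditional distribution of $(Y_t(a,d),\tilde\theta_{t+1}(a,d))$ given $\mathcal F(a)$. The resulting continuation values $\tilde C_{t,d}$ do not depend on news. Set

$$\tilde g=r(a)-\tilde C_{t,1}+\tilde C_{t,0}.$$

The new type is $\mathcal F(a)$-measurable and has reservation price $r(a)$, so it lies in $\Theta_t$. Choices and outcomes are unchanged, and **RE** holds by construction. For perfect foresight, take every $\mathcal F(a)$ equal to $\sigma(L)$.

(b) For $r\in[\delta,1-\delta]$, let $[r]$ denote the myopic type $(r,0,0)$, or $r$ itself in period $T$. Its value is $(r-p)^+$. Put $\beta=(1-2\delta)/4$. For small $\xi\in\mathbb R^J$, the function

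$$\varphi_\xi(r)=\frac1{1-2\delta}+\sum_j\xi_jf_j''(r)$$

is a probability density on $[\delta,1-\delta]$.

Draw $(g,\xi)$ from a distribution $\Pi$ supported where $\xi$ is this small and $|g-1/2|\le\beta$. Then draw $r$ from $\varphi_\xi$. Make all outcomes constant, with $Y_t=y_0$. Make all types equal to $[1/2]$, except that for every $a\in\{0,1\}^{t-1}$,

$$\theta_{t+1}(a,1)=[r],\qquad\theta_t(a)=(g,\nu_0,\nu_1).$$

Here $\nu_0$ puts mass $\beta$ on $(y_0,[1/2])$, and $\nu_1$ is $\beta$ times the distribution of $(y_0,[r])$ under $\varphi_\xi$. Both continuation values lie in $[0,\beta]$, so **S** holds. When $T=2$, **RE** holds with initial information $\sigma(g,\xi)$.

Since $\int(r-p)^+f_j''(r)\,dr=f_j(p)$, the period-$t$ reservation price is

$$g+\beta\,\xi\cdot x(n)+c(n),$$

where $c(n)$ is nonrandom. By (A3), the data depend on $\Pi$ only through the joint distributions of $(g+\beta\xi\cdot x(n),\,r)$, one for each $n$. Since $\varphi_\xi$ is affine in $\xi$, these distributions are determined by the Fourier transform of $\Pi$ and its gradient on the lines

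$$\{\zeta_0\,(1,\beta x(n)):\zeta_0\in\mathbb R\},\qquad n\in\mathcal N_t.$$

Let $m\ge1$ be the degree of $\Gamma$. The function $\tilde\Gamma(\zeta_0,\zeta)=\zeta_0^m\,\Gamma(\zeta/(\beta\zeta_0))$ extends to a nonzero homogeneous polynomial that vanishes on all these lines. Take a nonzero smooth real function $\psi$ supported in a small neighborhood of $(1/2,0)$, and set $v=\tilde\Gamma(\partial)^2\psi$. Its Fourier transform is

$$\hat v=(-1)^m\,\tilde\Gamma^2\,\hat\psi.$$

Thus $v\ne0$, while $\hat v$ and its gradient vanish on the lines. In particular $\int v=0$.

The probability densities $v^+/\int v^+$ and $v^-/\int v^+$ therefore give observationally equivalent structures. They are concentrated on disjoint open sets. The map $(g,\xi)\mapsto\theta_t(a)$ is continuous, and it is injective because the $f_j''$ are linearly independent. The two distributions of types are hence concentrated on disjoint $\sigma$-compact sets. ∎

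### Proof of Theorem 4

(a) Define functions on the type spaces by

$$h^{\mathbf d}_\tau=\Phi_{d_\tau}[y,1],\qquad h^{\mathbf d}_t=\Phi_{d_t}[1,h^{\mathbf d}_{t+1}]\quad(t<\tau).$$

Lemma 3 and backward induction give $h_t^{\mathbf d}\in\mathcal L_t$. Under **RE**, iterated expectations give

$$h_t^{\mathbf d}(\theta_t(\mathbf d^{t-1}))=\beta^{\tau-t+1}\,\hat Y(\mathbf d),\qquad\hat Y(\mathbf d):=\mathbb E[Y_\tau(\mathbf d^\tau)\mid\mathcal F(\mathbf d^{t-1})].$$

Lemmas 2 and 3 identify $\beta=\mathbb E\,\Phi_0[1,1](\theta_1)$. Lemma 2 also identifies $\mathbb E\,\hat Y(\mathbf d)=\mathbb E\,Y_\tau(\mathbf d^\tau)$. If $\mathbf d$ and $\mathbf d'$ agree before $t$, then

$$\mathbb E[\hat Y(\mathbf d)\hat Y(\mathbf d')]=\beta^{-(\tau-t+1)}\,\mathbb E\big[h_t^{\mathbf d}(\theta_t(\mathbf d'^{\,t-1}))\,Y_\tau(\mathbf d'^{\,\tau})\big].$$

The right side involves only the sequence $\mathbf d'$, so Lemma 2 identifies it. This includes the case $\mathbf d=\mathbf d'$, and both variances follow.

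(b) Let $\mathcal W_t$ be the closed affine hull of $\{W_t(\cdot,z):z\in\mathcal Z_t\}$. By (A2),

$$\mathcal W_t+\mathcal A_t\subset\mathcal W_t.\tag{A4}$$

I first show that, for $t<T$ and $v\in\mathcal W_{t+1}$,

$$\Big(\theta\mapsto\int v\,d\nu_0\Big)\in\mathcal W_t,\qquad\Big(\theta\mapsto g+\int v\,d(\nu_1-\nu_0)\Big)\in\mathcal A_t.\tag{A5}$$

Both maps are continuous and affine in $v$. For a lottery $\ell$ that depends only on $z$, put $v_\ell=\int W_{t+1}(\cdot,z)\ell(z)\,\lambda_{t+1}(dz)$. When $\ell=k_{t,n}$, the two functions in (A5) are $W_t(\cdot,(1,n))$ and $R_t(\cdot,n)$, so (A5) holds for $v_\ell$.

By the degree-one part of **NV$^\circ$** and the Hahn–Banach theorem, every lottery that depends only on $z$ lies in the closed affine hull of the design. Hence (A5) holds for every $v_\ell$. Letting $\ell$ concentrate at a point $z$ gives it for $W_{t+1}(\cdot,z)$, and thus for all of $\mathcal W_{t+1}$.

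Now fix a policy as in the statement. Let $R_t^*(\cdot,\mathbf z^t)$ and $W_t^*(\cdot,\mathbf z^t)$ be the reservation price and value after the instrument history $\mathbf z^t$. I claim that they belong to $\mathcal A_t$ and $\mathcal W_t$, respectively. At $T$ this follows from $\mathcal A_T=C(\Theta_T)$ and (A4).

Suppose the claim holds at $t+1$, and let $v$ be the average of $W^*_{t+1}(\cdot,\mathbf z^{t+1})$ over the policy's next draw. It is continuous by bounded convergence. Any signed measure whose integral is constant on $\mathcal W_{t+1}$ gives $v$ that same integral, by Fubini's theorem. Hence $v\in\mathcal W_{t+1}$ by Hahn–Banach. By (A5), $R_t^*\in\mathcal A_t$. By Lemma 4, continuous functions of $R_t^*$ also lie in $\mathcal A_t$. Then (A4) and (A5) give

$$W_t^*=\int v\,d\nu_0+(R_t^*-p_t)^+\in\mathcal W_t,$$

which proves the claim.

For every $\mathbf d$ and every instrument path $\mathbf z$, Lemma 2 now identifies the joint distribution of $\mathbf Y(\mathbf d)$ and the reservation prices $R_t^*(\theta_t(\mathbf d^{t-1}),\mathbf z^t)$, $t\le T$. The policy's instruments are independent of $L$, so this determines $\Pr(\mathbf D=\mathbf d,\mathbf Y\in\cdot\mid\mathbf Z=\mathbf z)$ under the policy. Integrating over the known distribution of $\mathbf Z$ completes the proof. ∎
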